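# Beyond Conditional Independence: Complete Local Rules and Sharp Bounds for Causal Effects with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a treatment affects an outcome is hard when the causal graph is unknown and some variables are latent. Existing sound and complete methods are complete only relative to conditional independence tests. The observed distribution also carries Verma constraints, rank constraints and inequalities, so their answer "unknown" need not be final. We determine exactly when it is final, for categorical variables with pretreatment covariates, where the latent covariates may have any finite number and cardinalities. Two rules suffice. If mislabeling a small share of the treatments breaks a polynomial equality satisfied by the distribution, the treatment has an effect. If altering a small share of the outcomes in one treatment arm breaks one, it has none. If neither happens, then no method that is correct for almost all parameters of every graph can settle the question or improve on the no-assumption bounds. The rules need only the Markov blankets of the treatment and the outcome. We also characterize the sharp bounds on the effect when only the treatment and outcome mechanisms are assumed generic.

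## 1 Introduction

Observational studies are the main source of causal evidence wherever experiments are costly or unethical. Given the causal graph, graphical criteria tell us whether the effect of a treatment $X$ on an outcome $Y$ can be computed (Pearl, 2009). Usually the graph is not given, and the data themselves must justify the computation.

For pretreatment covariates, Entner et al. (2013) gave two rules based on conditional independence. One certifies an effect and an adjustment set, and the other certifies that there is no effect. Li et al. (2025) showed that these rules can be confined to the Markov blankets of $X$ and $Y$, which yields the LSAS algorithm. Later work allows post-treatment covariates (Liu et al., 2026) and cycles (Garcez Vicente et al., 2026). In this literature, completeness means that when the rules are silent, conditional independences cannot settle the question.

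The distribution may still settle it. Suppose that a ternary covariate $S$ affects $X$, and also affects $Y$ through a binary latent variable. No independence holds among $S,X,Y$, so LSAS reports "unknown". Yet the distribution certifies that adjusting for $S$ is correct, with no knowledge of the graph or of the latent variable (Example 3).

Particular constraints beyond independence have been used to validate particular designs (Bhattacharya and Nabi, 2022; Kummerfeld et al., 2024). To our knowledge, no result says what the whole distribution reveals. The usual route, through the equivalence class of the graph, is not available. There are infinitely many competing latent structures, and no general description of their constraints is known.

We avoid listing constraints or graphs, and ask how the constraints respond to two simple alterations of the data. Our contributions are as follows.

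1. We give two sound rules, one for the presence of an effect and one for its absence. The first also identifies a nonzero weighted causal contrast. Both are local.
2. We prove that the rules are complete against all measurable procedures that are correct almost everywhere. When neither rule applies, the no-assumption bounds are sharp.
3. We characterize the sharp bounds on $P(y\mid do(x))$ when nothing is assumed about the joint law of the observed and latent covariates.
4. We show that the verdict of the rules can be learned from samples without a bound on the latent structure.

## 2 Preliminaries

### 2.1 Definitions and Notations

**Variables.** We observe covariates $\mathbf O$, a treatment $X\in\mathcal X$ and an outcome $Y\in\mathcal Y$. Every variable of a graph has finitely many states, and at least two. The observed law is a vector $P=(P(o,x,y))\in\mathbb R^N$. A *channel* is a conditional probability table. "Almost every" (a.e.) refers to Lebesgue measure on the relevant product of simplices.

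**Markov Blanket.** $MB(Y)$ consists of the observed variables that are dependent on $Y$ given all remaining observed variables, and likewise for $MB(X)$. Put
$$\mathbf M=(MB(X)\cup MB(Y))\setminus\{X,Y\},$$
and let $P_{\mathbf M}$ be the law of $(\mathbf M,X,Y)$.

### 2.2 Equality Constraints

**Definition 1 (Constraints).** $I(P)$ is the ideal of polynomials $F$ with rational coefficients such that $F(P)=0$. Its zero set in $\mathbb R^N$ is $V(P)$.

Conditional independences, Verma constraints and rank constraints are all expressed by members of $I(P)$. We write $F_{oxy}$ for the partial derivative of $F$ with respect to $P(o,x,y)$.

**Definition 2 (Shifts).** A *treatment shift* $x\to x'$ is the linear map $L$ for which $P+tLP$ is the law obtained by changing a recorded treatment $x$ to $x'\ne x$ with probability $t$. An *outcome shift* $y\to y'$ in arm $x$ does the same to a recorded outcome $y$, among units with $X=x$. All other recorded values stay as they are.

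Let $\partial_LF(P)=\nabla F(P)\cdot LP$. For the two kinds of shift, this equals
$$\sum_{o,y}(F_{ox'y}-F_{oxy})\,P(o,x,y)\qquad\text{and}\qquad\sum_{o}(F_{oxy'}-F_{oxy})\,P(o,x,y).\tag{1}$$

**Definition 3 (Derivative rules).**

- $\mathcal D1$ applies to $P$ if $\partial_LF(P)\neq0$ for some $F\in I(P)$ and some treatment shift $L$.
- $\mathcal D2$ applies to $P$ if $\partial_LF(P)\neq0$ for some $F\in I(P)$ and some outcome shift $L$.

Since $\partial_LF$ is again a rational polynomial, the condition says that $\partial_LI(P)\not\subseteq I(P)$. It therefore depends only on the ideal. By the product rule, it suffices to check a finite set of generators.

### 2.3 Problem Definition

A *structure* $\mathcal G$ is a DAG on $\mathbf O\cup\mathbf U\cup\{X,Y\}$, together with state spaces for a finite set $\mathbf U$ of latent covariates. Latent variables may have parents. All covariates are pretreatment: $Y$ has no children, and the only possible child of $X$ is $Y$.

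The parameter $\omega$ lists the channels of all variables. It determines the observed law $p(\omega)$ and the effect $\theta=(\theta_x(y))$, where $\theta_x(y)=P(y\mid do(x))$. We say that $X$ *has an effect* if the edge $X\to Y$ is present. For a.e. $\omega$, this holds exactly when $\theta_x$ varies with $x$.

Let $A$ collect the parents of $X$, and let $B$ collect the parents of $Y$ other than $X$. Then
$$P(o,x,y)=\sum_{a,b}K(o,a,b)\,\pi(x\mid a)\,g(y\mid x,b),\qquad \theta_x(y)=\sum_{b}K(b)\,g(y\mid x,b).\tag{2}$$
We also consider (2) for an arbitrary law $K$ of $\mathbf O$ and two finite variables $A,B$. We call $K$ a *background* and $\pi,g$ the *mechanisms*. Each background gives two models. In the model *with effect*, $g$ ranges over all channels. In the model *without effect*, it ranges over those that ignore $x$.

A *decision procedure* is a Borel map from laws $P$ to {effect, no effect, unknown}. The answer "unknown" always counts as correct. A *bounding procedure* maps $P$ to a closed set $\delta(P)$ of effects, such that $\{P:\delta(P)\cap J=\emptyset\}$ is Borel for every open ball $J$. It is correct when $\theta\in\delta(P)$.

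**Definition 4 (Validity).** A procedure is *valid* if, for every structure, it is correct for a.e. $\omega$. It is *robustly valid* if, for every background and both of its models, it is correct for a.e. $(\pi,g)$.

**Remark 1.** Robust validity implies validity by Fubini's theorem. Faithfulness holds for a.e. $\omega$ (Meek, 1995), so every method that is sound under faithfulness, including LSAS, is valid. A valid procedure may use any feature of $P$, including inequalities.

**Task.** Without knowing the structure, we seek a valid decision procedure that answers whenever any valid procedure does. We also seek the smallest robustly valid bounds.

## 3 Local Search over Equality Constraints

We state the theoretical results first and then assemble them into an algorithm. Appendix B contains the proofs.

### 3.1 Local Search Theoretical Results

Following Li et al. (2025), we distinguish three scenarios, now judged from the whole distribution.

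- $\mathcal S1$. The distribution shows that $X$ has an effect.
- $\mathcal S2$. The distribution shows that $X$ has no effect.
- $\mathcal S3$. The distribution shows neither.

A constraint can involve variables far from $X$ and $Y$. Such constraints are never needed.

**Theorem 1 (Locality).** *For every structure and a.e. $\omega$, each of $\mathcal D1$ and $\mathcal D2$ applies to $P=p(\omega)$ if and only if it applies to $P_{\mathbf M}$.*

We turn to $\mathcal S1$. Let $Y_x$ denote the outcome under treatment $x$, drawn from $g(\cdot\mid x,B)$.

**Theorem 2 ($\mathcal D1$ for Identifying an Effect).** *Fix any background and any $g$. For a.e. $\pi$, every $F\in I(P)$ and every treatment shift $L:x\to x'$ satisfy*
$$\partial_LF(P)=\mathbb E\Big[\mathbf 1\{X=x\}\big(h(\mathbf O,Y_x)-h(\mathbf O,Y_{x'})\big)\Big],\qquad h(o,y)=F_{ox'y}(P).\tag{3}$$
*In particular, if $\mathcal D1$ applies, then $g$ depends on the treatment.*

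Actually moving some units from $x$ to $x'$ changes only the treatment mechanism, so it preserves the constraints. Moving only their labels can break a constraint only if the two operations differ, and their difference is the causal contrast (3). The weights $h$ may have both signs.

**Example 1.** Let $S,X,Y$ be binary with $S\perp\!\!\!\perp Y\mid X$, and let $P_x$ be the matrix $(P(s,x,y))_{s,y}$. Then $F=\det P_1$ vanishes. Its derivative along the treatment shift $0\to1$ is
$$\det\big(P(s,x)\big)_{s,x}\cdot\det\big(P(y\mid x)\big)_{x,y}=\det\big(P(s,y)\big)_{s,y}.$$
This is nonzero exactly when $S$ and $Y$ are dependent. We recover the first rule of Entner et al. (2013) with an empty adjustment set.

The second rule covers $\mathcal S2$.

**Theorem 3 ($\mathcal D2$ for Identifying No Effect).** *Fix any background and any $\pi$. In the model with effect, $\mathcal D2$ fails to apply for a.e. $g$.*

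If $X$ is already a parent of $Y$, an artificial effect can be absorbed into the outcome mechanism, and so it breaks no constraint.

**Example 2.** Let a binary latent $U$ be a parent of $S$, $X$ and $Y$, and let $S\to X$. Take $S,Y$ ternary and $X$ binary. With or without $X\to Y$, the graph implies no independence and no Verma constraint. However, $P_x=A_xG_x$, where $A_x=(P(s,u,x))_{s,u}$ is $3\times2$ and $G_x=(g(y\mid x,u))_{u,y}$ is $2\times3$. At a matrix of rank two with left and right null vectors $\alpha,\beta$, the derivative of the determinant in direction $C$ is a nonzero multiple of $\alpha^\top C\beta$. In both cases below $\beta$ is not constant, because the rows of $G_1$ sum to one.

- With the edge, take $F=\det P_1$. The treatment shift $0\to1$ gives $\alpha^\top A_0G_0\beta$. This is generically nonzero, since $A_0$ and $G_0$ can be varied with $P_1$ held fixed. So $\mathcal D1$ applies.
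- Without the edge, $G_0=G_1$, and we take $F=\det(P_0+P_1)$. An outcome shift in arm 1 gives $(\alpha^\top A_1G_1)_y(\beta_{y'}-\beta_y)$. Generically $\alpha^\top A_1G_1\neq0$, so this is nonzero for some $y,y'$. So $\mathcal D2$ applies.

The main result is that nothing lies beyond these two rules. Let
$$\Theta_0(P)=\{\theta:\ \text{each }\theta_x\text{ is a distribution and }\theta_x(y)\ge P(x,y)\text{ for all }x,y\}$$
be the no-assumption bounds (Manski, 1990). In a given structure, each rule applies either almost everywhere or almost nowhere (Lemma 1).

**Theorem 4 (Completeness).** *Let $\mathcal G$ be a structure in which, almost everywhere, neither rule applies. Then:*

*(a) every valid decision procedure returns "unknown" for a.e. $\omega$;*

*(b) every valid bounding procedure satisfies $\delta(p(\omega))\supseteq\Theta_0(p(\omega))$ for a.e. $\omega$.*

The reason is that the two kinds of shift do not commute. Their commutators alter the outcome as a function of both the old and the new treatment label, so the old label acts as an unrestricted hidden confounder. Constraints that survive both kinds of shift must survive this confounder too.

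Two consequences follow. Inequality constraints never settle the existence of an effect when equalities fail to. Also, any valid improvement on the no-assumption bounds, on a set of parameters of positive measure, implies that the existence of an effect can be decided almost everywhere in that structure.

It remains to determine the size of the effect. A *response table* is a background $T(o,a,b)$ with $a\in\mathcal X$ and $b\in\mathcal Y^{\mathcal X}$. Here $a$ is the natural treatment and $b(x)$ is the outcome under $x$. For mechanisms $\eta=(\pi,g)$, let $T^\eta$ be the observed law given by (2). Let $\eta_0$ denote the mechanisms $X=a$ and $Y=b(X)$.

**Definition 5 (Admissible tables).** $T$ is *admissible* for $P$ if $T^{\eta_0}=P$ and $T^\eta\in V(P)$ for all $\eta$. If $\mathcal D2$ applies, let $\Theta(P)$ be the single point $\theta_x(y)=P(y)$. Otherwise let
$$\Theta(P)=\big\{\big(T(b(x)=y)\big)_{x,y}:\ T\text{ is admissible for }P\big\}.$$

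Admissibility is a finite system of polynomial equations in the probability table $T$: for each generator $F$, the coefficients of $\eta\mapsto F(T^\eta)$ vanish. It involves no search over graphs or latent cardinalities.

**Theorem 5 (Sharp Bounds).** *$\Theta$ is a robustly valid bounding procedure. For every robustly valid bounding procedure $\delta$, every structure and a.e. $\omega$, the law $P=p(\omega)$ satisfies*
$$\delta(P)\supseteq\Theta(P)=\Theta(P_{\mathbf M}).$$

**Example 3.** Consider $S\to X\to Y$ and $S\to U\to Y$, with $S$ ternary, $X,Y$ binary and $U$ a binary latent variable. Its projection onto the observed variables is the complete graph that Li et al. (2025) use to illustrate $\mathcal S3$.

Both regressions $\nu_x(s)=P(Y=1\mid s,x)$ are affine in $P(U=1\mid s)$. Hence $\det[\mathbf 1,\nu_0,\nu_1]=0$, which is a polynomial constraint after clearing denominators. Write it as $\sum_sc(s)\nu_1(s)=0$, where $c$ depends only on $\nu_0$. Generically every $c(s)$ is nonzero and the odds $e(s)=P(X=1\mid s)/P(X=0\mid s)$ are distinct.

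Let $T$ be admissible, and put $\mu(s)=T(b(1)=1\mid s,a=0)$. Treating a fraction $t<1$ of the units with $a=0$ leaves $\nu_0$ unchanged, so admissibility gives
$$\sum_s c(s)\left[\mu(s)+\frac{e(s)\,(\nu_1(s)-\mu(s))}{e(s)+t}\right]=0\qquad(0\le t<1).$$
The poles in $t$ are distinct, so $\mu=\nu_1$. The other arm is symmetric. Thus $\Theta(P)$ is the single point obtained by adjusting for $S$.

### 3.2 The LSEC Algorithm

The results above give the Local Search over Equality Constraints (LSEC) algorithm.

**Algorithm 1 (LSEC).** *Input:* the observed law $P$.

1. Find $MB(X)$ and $MB(Y)$, and form $P_{\mathbf M}$.
2. Obtain generators of $I(P_{\mathbf M})$.
3. If $\mathcal D2$ applies to $P_{\mathbf M}$, return "no effect" ($\mathcal S2$).
4. If $\mathcal D1$ applies to $P_{\mathbf M}$, return "effect" and $\Theta(P_{\mathbf M})$ ($\mathcal S1$).
5. Otherwise return "unknown" and $\Theta_0(P)$ ($\mathcal S3$).

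Step 2 takes the place of the independence oracle. It can be simulated from $n$ independent observations. *Accept* a polynomial if its absolute value at the empirical law is at most $n^{-1/3}$. In Step 1, test the quadratic polynomials that express the required independences. In Step 2, put $d=\lfloor\log\log n\rfloor$ and test all polynomials of degree at most $d$ with integer coefficients in $[-d,d]$. Let $\hat I$ be the ideal generated by those accepted. In Steps 3 and 4, check whether $\partial_L\hat I\not\subseteq\hat I$, which is a finite Gröbner basis computation.

**Theorem 6 (The Soundness and Completeness of LSEC).** *The decision of LSEC is robustly valid. Moreover, for every structure:*

*(a) given any valid decision procedure, LSEC agrees with it at a.e. $\omega$ at which it returns an answer other than "unknown";*

*(b) for a.e. $\omega$, with probability one, the decision from $n$ observations equals the decision from $p(\omega)$ for all large $n$.*

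**Complexity of Algorithm.** After Step 1, only the variables $\mathbf M,X,Y$ are used. Each generator requires at most $|\mathcal X|^2+|\mathcal X||\mathcal Y|^2$ derivatives. The exhaustive simulation of Step 2 shows learnability but is not practical. Any shorter list of true constraints keeps the decision sound.

To find the scenario of a hypothesized structure, no generators are needed. For a.e. $\omega$, a rule applies exactly when $Lp(\omega)$ lies outside the column space of the Jacobian of $p$ for one of its shifts $L$ (Appendix B.1).

## 4 Limitations and Future Work

Our results concern categorical variables and pretreatment covariates. Any mediation between $X$ and $Y$ is summarized by $g$. This costs nothing for $\mathcal D1$, since Theorem 2 holds for every $g$. It matters for $\mathcal D2$, because a latent mediator with few states makes $g$ non-generic. For instance, the second model of Example 2 has the same observed laws as the graph with $S\to X$, $S\to U$ and $X\to U\to Y$. No method could tell these apart.

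Theorem 4 holds against all valid procedures, whereas Theorem 5 holds against robustly valid ones. We do not determine how far the bounds shrink in $\mathcal S1$ if the covariate mechanisms are also assumed generic. Finally, Theorem 6(b) is pointwise, as is usual under faithfulness (Robins et al., 2003). We report no experiments, and efficient searches for informative constraints remain to be developed.

## 5 Conclusion

With categorical pretreatment covariates, the observational distribution generically reveals whether $X$ affects $Y$ exactly when one of its equality constraints is sensitive to a treatment shift or an outcome shift. This can be checked within the two Markov blankets. In all other cases the no-assumption bounds cannot be improved.

## References

- Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA*.
- Bhattacharya, R. and Nabi, R. (2022). On testability of the front-door model via Verma constraints. *UAI*.
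- Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Boeken, P., Forré, P. and Mooij, J. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.
- Chen, L. and Mooij, J. (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.
- Cover, T. (1973). On determining the irrationality of the mean of a random variable. *Annals of Statistics*.
- Entner, D., Hoyer, P. and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.
- Evans, R. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*.
- Garcez Vicente, A. L., van Seeventer, G. and Salehkaleybar, S. (2026). Data-driven and cycle-agnostic covariate selection for nonparametric causal effect estimation. arXiv:2605.06385.
- Garcia, L., Stillman, M. and Sturmfels, B. (2005). Algebraic geometry of Bayesian networks. *Journal of Symbolic Computation*.
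- Geiger, D. and Meek, C. (1999). Quantifier elimination for statistical problems. *UAI*.
- Jaber, A., Zhang, J. and Bareinboim, E. (2019). Causal identification under Markov equivalence: completeness results. *ICML*.
- Kummerfeld, E., Lim, J. and Shi, X. (2024). Data-driven automated negative control estimation (DANCE). *JMLR*.
- Li, Z., Guo, X., Xie, F., Zeng, Y., Zhang, H. and Geng, Z. (2025). Local learning for covariate selection in nonparametric causal effect estimation with latent variables. *NeurIPS*. arXiv:2411.16315.
- Liu, Z., Li, Z., Xie, F., Zeng, Y., Zhang, H. and Zhang, K. (2026). Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548.
- Manski, C. (1990). Nonparametric bounds on treatment effects. *American Economic Review*.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
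- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Pearl, J. (2009). *Causality*, 2nd edition. Cambridge University Press.
- Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*.
- Richardson, T. and Robins, J. (2013). Single world intervention graphs. CSSS Working Paper 128.
- Robins, J., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. *Biometrika*.
- Sachs, M., Gabriel, E., Evans, R. and Sjölander, A. (2026). Deriving complete constraints in hidden variable models. arXiv:2601.11242.
- Sharma, A. and Kıcıman, E. (2020). DoWhy: an end-to-end library for causal inference. arXiv:2011.04216.
- Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.
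- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Zhang, J. (2008). Causal reasoning with ancestral graphs. *JMLR*.

## Appendix A. Related Work

**Methods with Known Causal Graph.** Geiger and Meek (1999) and Garcia et al. (2005) treat a latent variable model as an algebraic object, as we do. Evans (2018) showed that the constraints of Tian and Pearl (2002) are the only equalities when latent state spaces are unrestricted. Sachs et al. (2026) derive observable constraints from a given graph. With designated proxies of a confounder, Miao et al. (2018) identify effects and test the causal null. Our response tables are the response types of Balke and Pearl (1997).

**Methods without Known Causal Graph.** Besides the covariate selection methods of Section 1, there are complete identification algorithms for Markov equivalence classes (Jaber et al., 2019; Chen and Mooij, 2026). They too take only independence information about the graph. Bhattacharya and Nabi (2022) use a Verma constraint to validate front-door conditions. Kummerfeld et al. (2024) use vanishing tetrads to validate negative controls in linear models with one latent variable. Both give sufficient conditions for a specific design.

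Several of our ingredients have precedents. The null-set argument is that of Meek (1995), and Boeken et al. (2024) study faithfulness by mixing mechanisms. The shifts resemble the placebo-treatment and dummy-outcome checks of Sharma and Kıcıman (2020). Adding an undetectable confounder underlies the invisible edges of Zhang (2008). Separating the natural from the assigned treatment follows Richardson and Robins (2013). Theorem 6(b) adapts the idea of Cover (1973) for deciding countably many exact hypotheses outside a null set.

## Appendix B. Proofs

### B.1 Preliminary Lemmas

**Lemma 1.** *Let $q$ be a real polynomial map from a product of simplices to $\mathbb R^N$. For a.e. $\eta$, the ideal $I(q(\eta))$ consists exactly of the rational polynomials $F$ with $F\circ q\equiv0$. For such $\eta$, the whole image of $q$ lies in $V(q(\eta))$.*

*Proof.* There are countably many rational $F$. Each $F\circ q$ that is not identically zero vanishes only on a null set. ∎

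For a structure $\mathcal G$, let $I_{\mathcal G}$ and $V_{\mathcal G}$ be the a.e. values of $I(p(\omega))$ and $V(p(\omega))$. The map $p$ has rational coefficients. Hence every real polynomial that vanishes on its image is a real combination of members of $I_{\mathcal G}$, and $V_{\mathcal G}$ is the real Zariski closure of that image.

We use two standard facts (Bochnak et al., 1998, Chapters 2–3; van den Dries, 1998, Chapters 6–7).

- **(F1)** $V_{\mathcal G}$ is irreducible, and its dimension $k$ is the maximal rank of the Jacobian $dp$. Its singular points form a proper algebraic subset. Near any other point it is a $k$-dimensional manifold, whose normal space is spanned by the gradients of the polynomials vanishing on it.
- **(F2)** Projections of semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map is $C^1$ on an open set that covers its domain up to a null set.

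Call an interior parameter $\omega$ *regular* if $dp(\omega)$ has rank $k$ and $p(\omega)$ is nonsingular. By (F1), regular parameters form an open set of full measure, on which $p$ is a submersion into $V_{\mathcal G}$. There the gradients of $I_{\mathcal G}$ span the orthogonal complement of the column space of $dp$. This gives the Jacobian test of Section 3.2.

For channels $\kappa$ and $\lambda$, define the *relabeling* $\Gamma$ by
$$(\Gamma P)(o,x',y')=\sum_{x,y}P(o,x,y)\,\kappa(x'\mid x)\,\lambda(y'\mid x,y,x').\tag{4}$$

**Lemma 2.** *Let $P$ be any law.*

*(a) A shift $L$ satisfies $\partial_LI(P)\subseteq I(P)$ if and only if $P+tLP\in V(P)$ for all $t$.*

*(b) If neither rule applies to $P$, then $\Gamma P\in V(P)$ for every relabeling $\Gamma$.*

*Proof.* Let $I_{\mathbb R}$ be the real span of $I(P)$. Let $\mathfrak g$ be the linear space of real matrices $L$ with $\partial_LI_{\mathbb R}\subseteq I_{\mathbb R}$. It is closed under commutators, because
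$$\partial_L\partial_{L'}-\partial_{L'}\partial_L=\partial_{L'L-LL'}.$$

*Claim.* If a subspace $\mathfrak a\subseteq\mathfrak g$ is closed under matrix products, then $P+LP\in V(P)$ for all $L\in\mathfrak a$.

Take $F\in I(P)$ and $L\in\mathfrak a$. The derivatives of the entire function $t\mapsto F(e^{tL}P)$ at zero are $\partial_L^jF(P)=0$. So $F(e^LP)=0$. For small $L\in\mathfrak a$, the power series of $\log(\mathrm{Id}+L)$ converges in $\mathfrak a$, and therefore $F(P+LP)=0$. This expression is polynomial in $L$, so it vanishes on all of $\mathfrak a$. The claim follows.

Write $E_{ij}$ for matrix units. Shifts act as the identity on the $o$ coordinate. On $\mathbb R^{\mathcal X}\otimes\mathbb R^{\mathcal Y}$, they are
$$(E_{x'x}-E_{xx})\otimes\mathrm{Id}\qquad\text{and}\qquad E_{xx}\otimes(E_{y'y}-E_{yy}).$$

(a) Each shift satisfies $L^2=-L$, so the claim applies to $\mathfrak a=\mathbb RL$. For the converse, differentiate $F(P+tLP)=0$ at $t=0$.

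(b) Let $\mathfrak z_X$ and $\mathfrak z_Y$ be the spaces of matrices on $\mathbb R^{\mathcal X}$ and $\mathbb R^{\mathcal Y}$ whose columns sum to zero. Both are closed under products. All shifts lie in $\mathfrak g$, so $\mathfrak g$ contains $\mathfrak z_X\otimes\mathrm{Id}$ and each $E_{xx}\otimes\mathfrak z_Y$. For $x'\ne x$ and $C\in\mathfrak z_Y$,
$$\big[(E_{x'x}-E_{xx})\otimes\mathrm{Id},\ E_{xx}\otimes C\big]=E_{x'x}\otimes C.$$
Hence $\mathfrak g$ contains
$$\mathfrak a=\mathfrak z_X\otimes\mathrm{Id}+\sum_{x,x'}E_{x'x}\otimes\mathfrak z_Y,$$
which is closed under products. Let $\lambda^{x'x}$ be the matrix $(\lambda(y'\mid x,y,x'))_{y',y}$. Then
$$\Gamma-\mathrm{Id}=(\kappa-\mathrm{Id})\otimes\mathrm{Id}+\sum_{x,x'}\kappa(x'\mid x)\,E_{x'x}\otimes(\lambda^{x'x}-\mathrm{Id})\in\mathfrak a,$$
and the claim applies. ∎

Our competing models will reproduce $p(\omega)$ at boundary parameters, where a valid procedure is allowed to err. The next lemma removes this difficulty.

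**Lemma 3.** *Let $\omega_0$ be regular, and let $\eta_0$ be a point of a product of simplices $\Lambda$. Let $q(\omega,\eta)$ be a $C^1$ map, defined for $\omega$ near $\omega_0$ and $\eta\in\Lambda$, with values in $V_{\mathcal G}$ and with $q(\cdot,\eta_0)=p$. Let $Z$ be a Borel set. If $q(\omega,\eta)\notin Z$ for a.e. $(\omega,\eta)$ near $(\omega_0,\eta_0)$, then $p(\omega)\notin Z$ for a.e. $\omega$ near $\omega_0$.*

*Proof.* A $C^1$ submersion is locally a coordinate projection. So a Borel subset of its image is null if and only if its preimage is null.

Fix a chart of $V_{\mathcal G}$ at $p(\omega_0)$. Choose a small ball around $\omega_0$ whose closure consists of regular parameters and is mapped into the chart. For all $\eta$ close to $\eta_0$, the map $q(\cdot,\eta)$ is a submersion from this ball into the chart. Apply the implicit function theorem on a $k$-dimensional slice through $\omega_0$ on which $dp$ is invertible. It shows that, for $\eta$ close enough, the image of $q(\cdot,\eta)$ contains $p(\omega_0)$. Submersions are open, so the image is a neighborhood of $p(\omega_0)$ in $V_{\mathcal G}$.

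Every neighborhood of $\eta_0$ in $\Lambda$ has positive measure. By Fubini's theorem, we can choose such an $\eta$ for which the preimage of $Z$ in the ball is null. Then $Z$ is null in a neighborhood of $p(\omega_0)$ in $V_{\mathcal G}$. Its preimage under the submersion $p$ is therefore null near $\omega_0$. ∎

### B.2 Proof of Theorem 1

Let $\mathbf R=\mathbf O\setminus\mathbf M$.

**Lemma 4.** *For a.e. $\omega$, we have $P(o,x,y)=P_{\mathbf M}(m,x,y)P(r\mid m)$. Moreover, if $Q\in V(P_{\mathbf M})$ has the same $\mathbf M$-margin as $P$, then $Q(m,x,y)P(r\mid m)\in V(P)$.*

*Proof.* For an observed variable $W$, let $H(W)$ be the set of latent variables with a directed path to $W$ through latent variables only. Link two observed variables when these sets intersect. The connected components are the *districts*. Let $\mathbf C$ be the union of the districts of $X$ and $Y$, and put $H=\bigcup_{W\in\mathbf C}H(W)$. Let $\mathbf C^+$ consist of $\mathbf C$ and the observed parents of $\mathbf C\cup H$.

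Under faithfulness, the Markov blanket of a variable consists of its district, the districts of its children, and the parents of these districts in the latent projection, with the variable itself removed (Richardson, 2003). So $\mathbf M=\mathbf C^+\setminus\{X,Y\}$ for a.e. $\omega$.

We use the district factorization of Tian and Pearl (2002). Let $\omega_1$ list the channels of $\mathbf C\cup H$, and let $\omega_2$ list the others. Then
$$p(\omega)(o,x,y)=q_1(m,x,y;\omega_1)\,q_2(o;\omega_2).$$
For interior $\omega$ and a topological order of the observed variables ending in $X,Y$, the factor $q_1$ equals $\prod_{W\in\mathbf C}P(w\mid\text{predecessors of }W)$. Each term of this product depends only on variables in $\mathbf C^+$.

The factorization gives the first assertion. It also gives $q_1=c(m)P(x,y\mid m)$, where $c$ is a product of conditional probabilities computed from the law of $\mathbf M$. Thus $q_1=\Psi(P_{\mathbf M})$ for a fixed rational map $\Psi$, defined wherever the $\mathbf M$-margin is positive. Note that $c(m)q_2(o)=P(o)$.

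Fix $F\in I_{\mathcal G}$ and $\omega_2$. If $Q=p(\omega')_{\mathbf M}$ for an interior $\omega'$, then $\Psi(Q)q_2(\omega_2)=p(\omega_1',\omega_2)$. So the rational function $Q\mapsto F(\Psi(Q)q_2(\omega_2))$ vanishes at all such $Q$. It therefore vanishes, where defined, on their Zariski closure. For a.e. $\omega$ this closure is $V(P_{\mathbf M})$, by Appendix B.1 applied with $\mathbf R$ declared latent.

Finally, if $Q$ has the same $\mathbf M$-margin as $P$, then
$$\Psi(Q)q_2=Q(x,y\mid m)\,c(m)\,q_2(o)=Q(m,x,y)P(r\mid m).$$
Every $F\in I_{\mathcal G}$ vanishes at this vector. ∎

*Proof of Theorem 1.* Shifts commute with summing out $\mathbf R$. A constraint of $P_{\mathbf M}$ is therefore also a constraint of $P$, with the same derivatives. So a rule that applies to $P_{\mathbf M}$ applies to $P$.

Conversely, suppose that a rule does not apply to $P_{\mathbf M}$, and let $L$ be one of its shifts. By Lemma 2(a), $P_{\mathbf M}+tLP_{\mathbf M}\in V(P_{\mathbf M})$ for all $t$. This vector has the same $\mathbf M$-margin as $P$, and multiplying it by $P(r\mid m)$ gives $P+tLP$. By Lemmas 4 and 2(a), the rule does not apply to $P$. ∎

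### B.3 Proof of Theorem 2

By Lemma 1, for a.e. $\pi$, each $F\in I(P)$ also vanishes under every other treatment mechanism. Consider the mechanism that draws a treatment from $\pi$ and then replaces $x$ by $x'$ with probability $t$. Its observed law is $P+t\Delta$, where
$$\Delta(o,x,y)=-P(o,x,y),\qquad \Delta(o,x',y)=\Pr(\mathbf O=o,X=x,Y_{x'}=y),$$
and $\Delta$ is zero in the other arms. Differentiating $F(P+t\Delta)=0$ at zero gives
$$\sum_{o,y}F_{oxy}P(o,x,y)=\mathbb E\big[\mathbf 1\{X=x\}\,h(\mathbf O,Y_{x'})\big].$$
By (2), we also have $\sum_{o,y}F_{ox'y}P(o,x,y)=\mathbb E[\mathbf 1\{X=x\}h(\mathbf O,Y_x)]$. Substituting both into (1) gives (3). If $g$ ignores the treatment, the two expectations coincide. ∎

### B.4 Proof of Theorem 3

Let $L$ be the outcome shift $y\to y'$ in arm $x$. For $t\in[0,1]$, the law $P+tLP$ arises from (2) by moving mass $t\,g(y\mid x,b)$ from $y$ to $y'$, for each $b$. The result is another outcome mechanism of the model with effect. By Lemma 1, for a.e. $g$, every $F\in I(P)$ vanishes at $P+tLP$. Hence $\partial_LF(P)=0$. ∎

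### B.5 Proof of Theorem 4

Build a structure $\mathcal G^+$ as follows. Rename $X,Y$ as $X^*,Y^*$ and declare them latent. Add a new treatment $X$ with parent $X^*$, and a new outcome $Y$ with parents $X^*,Y^*,X$. Let $\mathcal G^0$ be the same structure without $X\to Y$. In both, all covariates are pretreatment.

Their parameters are pairs $(\omega,\eta)$ with $\eta=(\kappa,\lambda)$, where in $\mathcal G^0$ the channel $\lambda$ ignores the new treatment. Their observed law is $q(\omega,\eta)=\Gamma_\eta\,p(\omega)$, as in (4). By Lemma 2(b), $q(\omega,\eta)\in V_{\mathcal G}$ for a.e. $\omega$ and all $\eta$. By continuity, this holds for all $\omega$.

(a) In either structure, let $\eta_0$ be the channels $X=X^*$ and $Y=Y^*$, so that $q(\cdot,\eta_0)=p$. Let $Z$ be the set of laws at which the procedure returns "effect". Validity in $\mathcal G^0$ gives $q\notin Z$ almost everywhere. By Lemma 3, $p(\omega)\notin Z$ almost everywhere near each regular parameter. Countably many such neighborhoods cover the regular set, so $p(\omega)\notin Z$ for a.e. $\omega$. The same argument in $\mathcal G^+$ excludes the answer "no effect".

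(b) Let $J$ be an open ball with rational center and radius, and put $Z=\{P:\delta(P)\cap J=\emptyset\}$. Let $\omega_0$ be regular, put $P=p(\omega_0)$, and suppose that $\Theta_0(P)$ meets $J$. A point of the intersection has the form
$$\theta_x(y)=P(x,y)+(1-P(x))\,\rho_x(y)$$
for some distributions $\rho_x$.

In $\mathcal G^+$, now choose $\eta_0$ as follows. Set $X=X^*$. The outcome channel returns $Y^*$ when $X=X^*$, and otherwise draws from $\rho_X$. Then $q(\cdot,\eta_0)=p$, and the effect at $(\omega_0,\eta_0)$ is the displayed $\theta$.

By continuity, the effect lies in $J$ near $(\omega_0,\eta_0)$. Validity in $\mathcal G^+$ gives $q\notin Z$ almost everywhere there. By Lemma 3, $\delta(p(\omega))$ meets $J$ for a.e. $\omega$ near $\omega_0$.

Take a countable cover of these $\omega_0$, and then let $J$ range over the countably many rational balls. For a.e. $\omega$, the set $\delta(p(\omega))$ meets every rational ball that meets $\Theta_0(p(\omega))$. Since it is closed, it contains $\Theta_0(p(\omega))$. ∎

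### B.6 Proof of Theorem 5

**Measurability.** Admissible tables form a compact set, so $\Theta(P)$ is closed. By Hilbert's basis theorem, $I(P)$ takes countably many values, each on a Borel set. For a fixed ideal, the condition that $\Theta(P)$ meets a given ball is semialgebraic by (F2).

**Robust validity.** Fix a background $K$, and in this paragraph write $\alpha,\beta$ for the values of its variables $A,B$.

In the model with effect, $\mathcal D2$ fails almost everywhere by Theorem 3. Put
$$T(o,a,b)=\sum_{\alpha,\beta}K(o,\alpha,\beta)\,\pi(a\mid\alpha)\prod_{x}g(b(x)\mid x,\beta).$$
Then $T^{\eta_0}=P$ and $T(b(x)=y)=\theta_x(y)$. For $\eta=(\kappa,\lambda)$, the law $T^\eta$ arises from $K$ with the mechanisms
$$\pi'(x\mid\alpha)=\sum_a\kappa(x\mid a)\pi(a\mid\alpha),\qquad g'(y\mid x,\beta)=\sum_b\lambda(y\mid x,b)\prod_{x'}g(b(x')\mid x',\beta).$$
By Lemma 1, $T$ is admissible for a.e. $(\pi,g)$. So $\theta\in\Theta(P)$.

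In the model without effect, $\theta_x(y)=P(y)$, and $\mathcal D1$ fails almost everywhere by Theorem 2. If $\mathcal D2$ applies, then $\Theta(P)=\{\theta\}$. Otherwise neither rule applies. For any distributions $\rho_x$, put
$$T(o,a,b)=P(o,a,b(a))\prod_{x\ne a}\rho_x(b(x)).$$
Then $T^{\eta_0}=P$, and every $T^\eta$ is a relabeling of $P$. So $T$ is admissible by Lemma 2(b). These tables produce all of $\Theta_0(P)$, which contains $\theta$.

**Sharpness.** Fix $\mathcal G$. If $\mathcal D2$ applies almost everywhere, then $\Theta$ is almost everywhere the true effect alone, which $\delta$ contains.

Otherwise, fix a rational ball $J$ and put $Z=\{P:\delta(P)\cap J=\emptyset\}$. Let $\Omega_J$ be the set of $\omega$ for which some response table $T$ satisfies
$$T^{\eta_0}=p(\omega),\qquad T^\eta\in V_{\mathcal G}\ \text{ for all }\eta,\qquad \big(T(b(x)=y)\big)_{x,y}\in J.$$
Up to a null set, $\Omega_J$ is the set where $\Theta(p(\omega))$ meets $J$. By (F2), it is semialgebraic, and there is a selection $T_\omega$ that is $C^1$ near a.e. $\omega_0\in\Omega_J$.

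Take such an $\omega_0$ that is also regular, and put $q(\omega,\eta)=T_\omega^\eta$. Near $(\omega_0,\eta_0)$, the model with background $T_\omega$ and mechanisms $\eta$ has its effect in $J$. For each fixed $\omega$ there, robust validity gives $q(\omega,\eta)\notin Z$ for a.e. $\eta$ near $\eta_0$. By Fubini's theorem and Lemma 3, $\delta(p(\omega))$ meets $J$ for a.e. $\omega$ near $\omega_0$. The covering argument at the end of Appendix B.5 now gives $\delta(p(\omega))\supseteq\Theta(p(\omega))$ almost everywhere.

**Locality.** By Theorem 1, $\mathcal D2$ applies to both $P$ and $P_{\mathbf M}$ or to neither. In the first case, the two sets are the same point. In the second, summing out $\mathbf R$ turns an admissible table for $P$ into one for $P_{\mathbf M}$. By Lemma 4, multiplying by $P(r\mid m)$ turns an admissible table for $P_{\mathbf M}$ into one for $P$. Both operations preserve the law of $b$. ∎

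### B.7 Proof of Theorem 6

The set of laws to which a rule applies is Borel, and a rule that applies to a margin of $P$ applies to $P$. Robust validity therefore follows from Theorems 2 and 3 and Fubini's theorem.

(a) If LSEC returns "unknown" on a set of positive measure, then by Theorem 1 and Lemma 1, almost everywhere neither rule applies to $p(\omega)$. By Theorem 4, the other procedure returns "unknown" almost everywhere. Otherwise LSEC answers almost everywhere. Both procedures are correct almost everywhere, so their answers agree.

(b) By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely every empirical cell probability, in every margin, is eventually within $n^{-2/5}$ of its true value. Step 1 tests finitely many polynomials, so it is eventually correct. We may thus declare $\mathbf R$ latent, and it remains to show that $\hat I=I_{\mathcal G}$ eventually.

We first record a bound. Let $f$ be a nonzero integer polynomial in $\ell$ variables, of degree at most $d$ in each. For $0<\gamma<1$,
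$$\operatorname{vol}\{z\in[0,1]^\ell:|f(z)|<\gamma^{\ell d}\}\le2\ell d\gamma.\tag{5}$$
This is clear for $\ell=0$. For the inductive step, factor $f$ over $\mathbb C$ in its last variable. Outside a set of volume at most $2(\ell-1)d\gamma$, the leading coefficient has modulus at least $\gamma^{(\ell-1)d}$. Outside a further set of volume at most $2d\gamma$, the last variable is at distance at least $\gamma$ from every root. This proves (5).

Let $\mathcal F_d$ be the set of polynomials tested at level $d$. It has at most $(2d+1)^{(d+1)^N}$ members. If $F\in\mathcal F_d\setminus I_{\mathcal G}$, then $F\circ p$ is a nonzero integer polynomial in the $\ell$ free parameters of $\mathcal G$. It has degree at most $d$ in each, because $p$ is affine in each.

Put $\varepsilon_d=3\exp(-e^d/3)$. By (5), for large $d$, the parameters at which some such $F$ has $|F(p(\omega))|<\varepsilon_d$ form a set of volume at most
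$$(2d+1)^{(d+1)^N}\cdot2\ell d\,\varepsilon_d^{1/(\ell d)}.$$
This is summable in $d$. So for a.e. $\omega$ and all large $d$, every $F\in\mathcal F_d\setminus I_{\mathcal G}$ satisfies $|F(p(\omega))|\ge\varepsilon_d$. For $d=\lfloor\log\log n\rfloor$, we have $\varepsilon_d\ge3n^{-1/3}$.

Each $F\in\mathcal F_d$ is $d^2(d+1)^N$-Lipschitz on $[0,1]^N$ in the maximum norm. So eventually all empirical values are within $n^{-1/3}$ of the true ones, and the accepted polynomials are exactly $\mathcal F_d\cap I_{\mathcal G}$. For large $d$, this set contains nonzero integer multiples of a finite set of generators of $I_{\mathcal G}$. Hence $\hat I=I_{\mathcal G}$ for all large $n$. ∎
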